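# Which Neighbors Can Be Ignored? Scopes and Head Counts of Graph Selective Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph selective attention networks (SATs) penalize attention by node-node dissimilarity, so that each node aggregates over only a part of its neighborhood, called its scope. We ask which scopes this mechanism can express. For one contractive head of any width, we give a complete combinatorial answer. In particular, a head cannot ignore even one neighbor while its attention graph stays strongly connected. We then determine how much is gained by averaging $H$ heads. For mean aggregation over arbitrarily chosen neighbors, the worst-case total variation error lies between $1/(2H)$ and $2/H$. With linear scores, the averages of heads fill exactly Edmonds' branching polytope. For every LeakyReLU slope, the worst-case error on this polytope is $\Theta(H^{-1/2})$. Neither rate depends on the size or the degrees of the graph. For subtractive heads and for GAT heads, the worst-case error is $1$ for every $H$.

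## 1 Introduction

Graph attention networks (GATs) [2] give positive weight to every neighbor of a node. He, Zhou, Ong and Cong [1] argue that many neighbors should be left out, and they propose two mechanisms for doing so. The *contractive* mechanism multiplies a GAT weight by a Gaussian function of a learned distance. The *subtractive* mechanism multiplies it by one minus a scaled softmax of the squared distances. Both are meant to let every node learn its own scope.

The scopes of different nodes, however, come from one common embedding, so they cannot be chosen independently. Suppose that we are told exactly which neighbors each node should ignore. Can Selective Attention carry out this instruction, and how many heads does it need? The analysis in [1] concerns the separation of multisets and does not address this question.

The answer is governed by directed cycles. One head can express any acyclic pattern of attention, but it cannot drop one edge of a triangle and keep the other two. Counting heads therefore leads to a problem about decomposing a weighted digraph into few acyclic parts. Our contributions are the following.

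- We characterize the scopes of one contractive head on every graph (Theorem 1). For linear scores, we identify the convex hull of all heads with the branching polytope (Theorem 2).
- We find the worst-case error of $H$ contractive heads up to absolute constants (Theorems 3 and 4). Accuracy $\varepsilon$ takes $\Theta(1/\varepsilon)$ heads for keep-or-ignore decisions and $\Theta(1/\varepsilon^2)$ heads for the whole polytope.
- We show that no bounded number of subtractive or GAT heads gives a nontrivial guarantee (Theorem 5).

**Table 1.** Worst-case error of an average of $H$ heads, over all graphs.

| Targets | Contractive | Subtractive or GAT |
|---|---|---|
| Hard selections | between $1/(2H)$ and $2/H$ | $1$ |
| Branching polytope | between $1/(48\sqrt H)$ and $14/\sqrt H$ | $1$ |

## 2 Related work

**Expressible attention matrices.** Brody et al. [3] show that a GAT head ranks neighbors in the same order for every query. Theorem 5 turns their observation into a lower bound for any number of heads. Contractive heads are not static in this sense. For dot-product attention with separate queries and keys, one wide head expresses every positive stochastic matrix [4], and logarithmic width suffices to approximate sparse ones [5]. Distance-based attention has been studied for its Lipschitz constant [6] and its capacity [7]. To our knowledge, the patterns available when each node is its own nearest point, as in SAT, have not been characterized. We combine heads by averaging their matrices, as in [8]. This is the relevant object for ignoring, since an edge dropped by one head is often kept by another [9].

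**Acyclic decompositions.** By Edmonds' theorem [10], every point of the branching polytope is a mixture of rooted forests. An average of $H$ forests has at most $H$ nonzero entries per row, so sampling forests cannot give a bound independent of the degrees. The closest result to ours is due to Wood [12]. He shows that a digraph without parallel arcs splits into $H\ge2$ acyclic subgraphs in which an outdegree $d$ becomes at most $\lceil d/(H-1)\rceil$. This gives error $O(1/H)$ for hard selections whose scopes all have at least $H^2$ nodes. The upper bound in Theorem 3 is a weighted counterpart that covers all scope sizes. Theorem 4 treats all weights in the polytope, where the optimal exponent is different.

**Techniques.** Our proof of Theorem 4 adapts Lovász's way of growing branchings [11] and the iterative rounding of [13, 14]. The lower bound in Theorem 3 combines random projection with counting, as in [15].

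## 3 Scopes of selective attention

### 3.1 Notations

Let $G=(V,E)$ be a finite simple graph with maximum degree $\Delta\ge1$. The set $\mathcal N_i$ consists of $i$ and its neighbors. An *attention matrix* is a row-stochastic matrix $P$ with $P_{ij}=0$ for $j\notin\mathcal N_i$. The *scope* of $i$ is $M_i=\{j:P_{ij}>0\}$. We call $P$ a *hard selection* if, for every $i$, we have $i\in M_i$ and row $i$ is uniform on $M_i$. Error is measured at the worst node:
$$\operatorname{dist}(P,Q)=\max_i\tfrac12\sum_j|P_{ij}-Q_{ij}|.$$

The *arcs* of a nonnegative matrix are the pairs $i\to j$ with $i\ne j$ and a positive entry. *Component* always means strongly connected component. A matrix is *acyclic* if its arcs contain no directed cycle; its diagonal is unrestricted.

### 3.2 Selective Attention heads

Fix a slope $s\in(0,1]$ and let $\phi(t)=\max(t,st)$. A *contractive head* is an attention matrix with
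$$\alpha_{ij}\propto\exp\big(\phi(u_i+v_j)-S_{ij}\big),\qquad S_{ij}=\|z_i-z_j\|^2,\qquad j\in\mathcal N_i. \tag{1}$$
Here $u_i,v_i$ are real numbers and the $z_i$ are vectors of any dimension. A *subtractive head* has
$$\alpha_{ij}\propto e^{\phi(u_i+v_j)}(1-\beta T_{ij}),\qquad T_{ij}=\frac{e^{S_{ij}}}{\sum_{k\in\mathcal N_i}e^{S_{ik}}}, \tag{2}$$
with $\beta\in[0,1]$. The case $\beta=0$ is GAT.

Every contractive head of [1] with mixing weights $r_f,r_p\ge0$ has the form (1), with $z_i=\sqrt\beta\,(\sqrt{r_f}\,\mathbf W\mathbf h_i,\sqrt{r_p}\,\mathbf p_i)$. Conversely, if the inputs $\mathbf h_i$ are linearly independent, every matrix (1) is a limit of such heads. Indeed, take $r_f=1$ and $\mathbf W\mathbf h_i=(z_i/\sqrt\beta,\eta u_i,\eta v_i)$, read the last two coordinates with weight $1/\eta$, and let $\eta\to0$.

The weights in (1) are positive, so a neighbor can be ignored only in a limit. Let $\mathcal C(G)$ be the closure of the set of contractive heads. Let $\operatorname{err}_H(P)$ be the least distance from $P$ to an average of $H$ members of $\mathcal C(G)$. By continuity, it suffices to prove lower bounds for actual heads. These satisfy
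$$\alpha_{ij}\le e^{-S_{ij}}\alpha_{ii}\qquad\text{whenever }v_j\le v_i. \tag{3}$$
In constructions we take all $u_i$ large, so that the logits of row $i$ are $v_j-S_{ij}$ up to a constant.

### 3.3 The branching polytope

For a nonnegative matrix $W$ and $U\subseteq V$, put
$$f_W(U)=\sum_{i\in U}\Big(W_{ii}+\sum_{j\notin U}W_{ij}\Big).$$
Regard $W_{ii}$ as the weight of an arc from $i$ to an extra root $\rho$. Then $f_W(U)$ is the weight leaving $U$, so $f_W$ is submodular.

The *branching polytope* $\mathcal B(G)$ consists of the attention matrices with $f_P(U)\ge1$ for all nonempty $U$. Equivalently, the off-diagonal weight inside each nonempty $U$ is at most $|U|-1$. If $P_{ij}\le P_{ii}$ for all $i,j$, then each row of $U$ contributes at least $1/|U|$ to $f_P(U)$. Thus every hard selection lies in $\mathcal B(G)$.

**Edmonds' theorem [10].** *View a nonnegative integer matrix $W$ as a multidigraph on $V\cup\{\rho\}$. Let $R_1,\dots,R_q\subseteq V$, possibly empty. There are disjoint acyclic arc sets $F_1,\dots,F_q$, with $F_t$ consisting of exactly one arc out of each node of $V\setminus R_t$, if and only if $f_W(U)\ge|\{t:R_t\cap U=\emptyset\}|$ for every nonempty $U\subseteq V$.*

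In particular, an integer matrix in $q\mathcal B(G)$ is a sum of $q$ *forests*, that is, acyclic attention matrices with entries in $\{0,1\}$.

## 4 Theoretical analysis

We first study one head and then averages of heads. The longer proofs are in the supplementary materials.

**Lemma 1.** *Every acyclic attention matrix $Q$ lies in $\mathcal C(G)$, and vectors $z_i\in\mathbb R^\Delta$ suffice.*

*Proof.* Order the nodes so that arcs point to earlier nodes. By density, assume $Q_{ij}>0$ whenever $j=i$ or $j$ is an earlier neighbor of $i$. We choose the pairs $(z_i,v_i)$ in this order, keeping every set of at most $\Delta$ points affinely independent.

Let $J$ be the set of earlier neighbors of $i$. If $J$ is empty, any generic choice works. Otherwise, require $v_j-\|z_i-z_j\|^2-\ln Q_{ij}$ to have a common value $\lambda$ for $j\in J$. These are $|J|-1<\Delta$ independent affine equations in $z_i$, so their solutions contain a line. Set $v_i=\lambda+\ln Q_{ii}$. Row $i$ then has the correct ratios on $J\cup\{i\}$.

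As $z_i$ moves to infinity along the line, $v_i\to-\infty$. Hence the weight that earlier nodes give to $i$ becomes arbitrarily small. An arbitrarily small perturbation restores affine independence. ∎

**Theorem 1.** *Let $\emptyset\ne M_i\subseteq\mathcal N_i$ for each $i$, and form the digraph with arcs $i\to j$ for $j\in M_i\setminus\{i\}$. These sets are the scopes of a matrix in $\mathcal C(G)$ if and only if the following exchange rule holds.*

*Suppose $i_1,\dots,i_m$ lie in one component and $j_1,\dots,j_m$ lie in one component, possibly the same one. Repetitions are allowed, and indices are taken modulo $m$. If $j_t\in M_{i_t}\cap\mathcal N_{i_{t+1}}$ for all $t$, then $j_t\in M_{i_{t+1}}$ for all $t$.*

**Corollary 1.** *If the exchange rule holds and $C$ is a component with at least two nodes, then $\mathcal N_i\cap C\subseteq M_i$ for all $i\in C$.*

*Proof.* Let $k\in\mathcal N_i\cap C$, and take a walk $i=i_1\to\dots\to i_m\to k$ in $C$ with $m\ge1$. Apply the rule with $j_t=i_{t+1}$ for $t<m$ and $j_m=k$. ∎

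Thus a head that ignores a neighbor must block all indirect attention between the two nodes in at least one direction. If attention is mutual, one head can only cut the graph into clusters and keep every edge inside each cluster.

**Theorem 2.** *For every slope, $\mathcal B(G)\subseteq\operatorname{conv}\mathcal C(G)$. For $s=1$ the two sets are equal.*

*Proof.* The inclusion follows from Edmonds' theorem and Lemma 1. Now let $s=1$, and fix a head $\alpha$ and a nonempty set $U$. For $i\in U$, put $\pi_i=e^{v_i}/\sum_{j\in U}e^{v_j}$ and $m_i=\sum_{j\in U\setminus\{i\}}\alpha_{ij}$. Since $\alpha_{ij}\le\alpha_{ii}\pi_j/\pi_i$ and $\alpha_{ii}\le1-m_i$, we have
$$m_i\pi_i\le(1-m_i)(1-\pi_i).$$
This says that $m_i\le1-\pi_i$. Summing over $U$ gives $\sum_{i\in U}m_i\le|U|-1$. ∎

The next two theorems count the heads. Both hold for every slope, and their lower bounds allow any width.

**Theorem 3.** *Let $P$ be an attention matrix with $P_{ij}\le P_{ii}$ for all $i,j$. For every $H$ there is an average $Q$ of $H$ acyclic attention matrices such that $Q_{ij}\le P_{ij}$ for $i\ne j$ and $\operatorname{dist}(P,Q)\le2/H$. Moreover,*
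$$\frac1{2H}\le\sup_G\ \sup_{P\text{ hard selection}}\operatorname{err}_H(P)\le\frac2H.$$

**Theorem 4.** *Let $P\in\mathcal B(G)$. For every $H$ there is an average $Q$ of $H$ acyclic attention matrices such that $Q_{ij}\le P_{ij}$ for $i\ne j$ and $\operatorname{dist}(P,Q)\le14/\sqrt H$. Moreover,*
$$\frac1{48\sqrt H}\le\sup_G\ \sup_{P\in\mathcal B(G)}\operatorname{err}_H(P)\le\frac{14}{\sqrt H}.$$

In both constructions, every head ignores every unwanted neighbor. The only error is some extra attention of each node to itself.

To prove Theorem 4, we move a fraction $3/K$ of each row to the diagonal. We write the result as an average of $K$ points of $\mathcal B(G)$, in which each node shares a component with fewer than $2K$ other nodes in total. We round the weights inside the components to forests and leave the weights between components unchanged. The error is $O(1/K+K/H)$.

**Theorem 5.** *For every $H$ and $\delta>0$, some graph has a hard selection at distance at least $1-\delta$ from every average of $H$ subtractive or GAT heads.*

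**Remarks.** For $s<1$ the convex hull can be larger than $\mathcal B(G)$, and we do not determine it. On a single edge, for any $t>0$, one head attains $\alpha_{11}=1/(1+e^t)$ and $\alpha_{22}=1/(1+e^{-st})$, whose sum is below $1$.

The multi-head results concern the averaged attention matrix, which is the aggregation operator when the heads share their values. They do not cover cancellation between values of opposite signs. Indeed, every attention matrix equals $P_1+P_2-I$ with $P_1,P_2$ acyclic: split its arcs into forward and backward arcs of any node order. Two heads and a *negative* self-term would therefore remove the obstruction, whereas the self-term in [1] is positive. Finally, our constructions do not bound the size of the parameters and make no claim about training.

## 5 Conclusion

One contractive head expresses exactly the scopes that satisfy the exchange rule. An average of $\Theta(1/\varepsilon)$ heads is necessary in the worst case, and always sufficient, to carry out keep-or-ignore decisions with accuracy $\varepsilon$. For the whole branching polytope the count is $\Theta(1/\varepsilon^2)$. The subtractive mechanism has no such guarantee. It remains open to describe the convex hull for $s<1$ and to find the rates under a bound on the parameters.

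## Supplementary materials

### Proof of Theorem 1

**Necessity.** Take a sequence of heads converging to a matrix with the given scopes. All bounds below are uniform along the sequence.

For an arc $i\to j$, the ratio $\alpha_{ij}/\alpha_{ii}\ge\alpha_{ij}$ is bounded away from zero. Hence, for some constant $b\ge0$,
$$\phi(u_i+v_j)-\phi(u_i+v_i)\ge S_{ij}-b.$$
The slopes of $\phi$ lie in $[s,1]$. Therefore $v_j-v_i\ge-b/s$ and $S_{ij}\le b+|v_j-v_i|$. Following paths in both directions shows that differences of $v$ are bounded within each component. The triangle inequality then gives the same for differences of $z$.

For nodes as in the rule, the row normalizers cancel in the following product:
$$\ln\prod_t\frac{\alpha_{i_tj_t}}{\alpha_{i_{t+1}j_t}}
=\sum_t\big[\phi(u_{i_t}+v_{j_t})-\phi(u_{i_t}+v_{j_{t-1}})\big]
+2\sum_t\langle z_{i_t}-z_{i_{t+1}},z_{j_t}-z_{j_1}\rangle.$$
The right side is bounded, and the numerators have positive limits. Since all entries are at most $1$, each denominator also has a positive limit.

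**Sufficiency.** Number the components $1,2,\dots$ so that arcs between them go to higher numbers. Let $\ell_i$ be the number of the component of $i$.

For each pair of components $C<C'$, form an auxiliary digraph on $C\cup C'$. For each edge $ij$ of $G$ with $i\in C$ and $j\in C'$, include $i\to j$. Also include $j\to i$ if $j\in M_i$. By the exchange rule, an arc $i\to j$ with $j\notin M_i$ lies on no directed cycle. Numbering the auxiliary components in topological order therefore gives integers $\pi$ such that, on these edges,
$$\pi(j)-\pi(i)=0\ \text{ if }j\in M_i,\qquad \pi(j)-\pi(i)\ge1\ \text{ otherwise}.$$

For all $i\in C$ and $j\in C'$, adjacent or not, set $B_{ij}=B_{ji}=\pi(j)-\pi(i)-\mathbf 1[i\notin M_i]$. Set $B_{ij}=0$ within components. For large $\tau$, put
$$v_j=\tau^3\ell_j,\qquad S_{ij}=\tau^3|\ell_i-\ell_j|+\tau B_{ij}+\mathbf 1[i\ne j].$$

By Schoenberg's criterion [16], a symmetric matrix with zero diagonal consists of squared Euclidean distances if $x^\top Sx\le0$ whenever $\sum_ix_i=0$. For such an $x$, let $y_r$ be its sum over component $r$. Each block of $B$ is a function of the row plus a function of the column, so $|x^\top Bx|\le c_2\|x\|\|y\|$ for a constant $c_2$. Thus, for a constant $c_1>0$,
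$$-x^\top Sx=2\tau^3\sum_r(y_1+\dots+y_r)^2-\tau x^\top Bx+\|x\|^2
\ge c_1\tau^3\|y\|^2-c_2\tau\|x\|\|y\|+\|x\|^2.$$
This is nonnegative for large $\tau$, so $v$ and $S$ define a head.

Relative to the logit of $i$ itself, row $i$ has logit $-1$ on other nodes of its component. It has logit at most $-2\tau^3+O(\tau)$ on lower components, and logit $-\tau B_{ij}-1$ on higher ones.

If $i\in M_i$, Corollary 1 shows that the logits staying bounded as $\tau\to\infty$ are exactly those of $M_i$. The others tend to $-\infty$. If $i\notin M_i$, its component is a singleton by Corollary 1. The logits on $M_i$ then equal $\tau-1$, and all others are at most $0$. In both cases the limiting scope is $M_i$. ∎

### Proof of Theorem 3

**Upper bound.** Fix a priority order on the nodes in which larger $P_{ii}$ comes first. Start with residual weights $w_{ij}=HP_{ij}$ for $i\ne j$. In each of $H$ rounds, every node has a budget of $1$. What it spends on an arc is subtracted from the residual weight of that arc, which stays nonnegative. What it does not spend goes to the diagonal.

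In a round, treat each component $C$ of $w$ separately. A singleton spends as much as it can on its outgoing arcs. If $|C|\ge2$, list the nodes of $C$ as follows.

1. If some unlisted node has residual weight at least $1$ to the listed nodes of $C$, list it next.
2. Otherwise, list the unlisted node of highest priority and call it a *seed*.

Each node of $C$ then spends as much as it can on arcs to earlier nodes of the list, in list order. The matrix of the round is acyclic. Within $C$, only seeds use the diagonal.

Consider the first round in which $x$ is a seed. Let $U$ be the set of nodes of $C$ that are unlisted just before $x$ is listed. Each node of $U$ has weight below $1$ to $C\setminus U$, and spends all of this weight in that round. The next component of $x$ is therefore contained in $U$.

Components only shrink, so from then on $x$ has the highest priority in its component. As long as that component is not a singleton, $x$ is listed first, and each other node $i$ in it reduces $w_{ix}$ by $\min(1,w_{ix})$. For these nodes, $w_{ix}\le HP_{ii}\le HP_{xx}$. After at most $\lceil HP_{xx}\rceil$ further rounds, $x$ is a singleton. Hence $x$ is a seed in fewer than $HP_{xx}+2$ rounds.

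Let $Q$ be the average of the $H$ matrices. Since $Q\le P$ off the diagonal, the error in row $x$ is $Q_{xx}-P_{xx}$. If the residual row of $x$ ends at zero, this error is zero. Otherwise $x$ has used the diagonal only as a seed, so $HQ_{xx}<HP_{xx}+2$. Lemma 1 now gives $\operatorname{err}_H(P)\le2/H$.

**Lower bound.** Fix $H$, and let $G$ be complete on $n\to\infty$ nodes. Choose independent uniform signs $\chi_{ij}$ for $i\ne j$. Let $P$ be the hard selection with $M_i=\{i\}\cup\{j:\chi_{ij}=1\}$. Put $t=\lceil\sqrt n\rceil$.

By the Johnson–Lindenstrauss lemma [17], any $n$ points with squared distances $S$ can be replaced by points in dimension $d=O(\ln^5n)$ whose squared distances satisfy $S\le S'\le(1+\ln^{-2}n)S$. Consider all sets
$$L=\{(i,j)\in U\times(V\setminus U):\ \phi(u_i+v_j)-\|z'_i-z'_j\|^2>\theta_i\},$$
where $|U|=t$, $z'_i\in\mathbb R^d$ and $u_i,v_i,\theta_i\in\mathbb R$.

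Given $U$, such a set is determined by the signs of $2n^2$ polynomials of degree at most two in $n(d+3)$ variables. Slightly increasing the $\theta_i$ makes all signs nonzero without changing $L$. By Warren's theorem [18], $m$ such polynomials in $r\le m$ variables have at most $(8em/r)^r$ strict sign patterns. So there are $\exp(O(n\ln^6n))$ sets $L$, each of size at most $tn$. By Hoeffding's inequality, we can fix $\chi$ so that all $|M_i|\ge n/3$ and
$$\Big|\sum_{(i,j)\in L}\chi_{ij}\Big|=O(n\sqrt t\,\ln^3n)\qquad\text{for every }L. \tag{4}$$

Suppose that an average $Q$ of $H$ heads has distance $\varepsilon$ from $P$. Let $\alpha$ be one of the heads, and let $U$ hold the $t$ nodes with the largest $v_i$ in that head. Put $b=3H/n$, so that $HP_{ij}\le b$.

Since $\alpha\le HQ$, each row satisfies $\sum_j(\alpha_{ij}-HP_{ij})_+\le H\varepsilon$. The numbers $\min(\alpha_{ij},b)$ therefore sum to at least $1-H\varepsilon$ on $M_i$ and to at most $H\varepsilon$ outside $M_i$. They sum to at most $tb=o(1)$ on $U$. Hence
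$$\sum_{i\in U,\ j\notin U}\chi_{ij}\min(\alpha_{ij},b)\ge t\,(1-2H\varepsilon-o(1)). \tag{5}$$

On these pairs, replace $\alpha_{ij}$ by $\alpha'_{ij}=\alpha_{ij}e^{S_{ij}-S'_{ij}}$. If $S_{ij}\le2\ln n$, the entry loses at most a fraction $2/\ln n$. Otherwise the entry is at most $n^{-2}$ by (3). So the left side of (5) changes by $o(t)$.

Every level set $\{\alpha'_{ij}>\lambda\}$ with $\lambda>0$ is one of the sets $L$. Integrating (4) over $0<\lambda<b$ bounds the modified sum by $O(H\sqrt t\ln^3n)=o(t)$. Thus $\varepsilon\ge1/(2H)-o(1)$. ∎

### Proof of Theorem 4

Write $\mathcal B$ for the branching polytope of the complete graph on the node set in question. All matrices in our construction use only arcs of $P$, so they respect $G$.

**Lemma 2.** *Let $k\ge2$ be an integer, let $W\in k\mathcal B$ be rational with all $W_{ii}\ge2$, and let $D\subseteq V$. There are a rational $X\in\mathcal B$ with $W'=W-X\in(k-1)\mathcal B$, and a set of nodes called seeds, such that:*

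1. *Every component of $X$ lies in a set $T$ with $f_{W'}(T)=k-1$.*
2. *$X_{ii}=0$ unless $i$ is a seed.*
3. *Every component of $W'$ contains at most one seed. If that seed is in $D$, the whole component is contained in $D$.*

*Proof.* Choose $q$ so that $qW$ is integral, and view $qW$ as a multidigraph on $V\cup\{\rho\}$. We grow disjoint acyclic arc sets $F_1,\dots,F_q$. Each $F_t$ consists of one arc out of each node of a set $R_t$. We also keep a set $A\subseteq\bigcap_tR_t$ of finished nodes, such that every used arc ends in $A\cup\{\rho\}$. All these sets start empty.

Let $d(U)$ count the unused arcs leaving $U$, and let $p(U)=|\{t:R_t\cap U=\emptyset\}|$. We maintain
$$d(U)-p(U)\ge q(k-1)\qquad\text{for all nonempty }U\subseteq V. \tag{6}$$
This holds at the start. Call $U$ *critical* if equality holds. The left side is submodular, so the union of two intersecting critical sets is critical. Every singleton is critical, because each node has $qk$ outgoing arcs and $q-p(\{i\})$ of those of $i$ are used.

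We define how to *offer* an unused arc from $i\notin A$ to $a\in A\cup\{\rho\}$. Let $T$ be the largest critical set that contains $i$ and avoids $a$.

*Case $p(T)>0$.* Choose $t$ with $R_t\cap T=\emptyset$. Add the arc to $F_t$ and add $i$ to $R_t$. Any critical set that the arc leaves is contained in $T$, so both $d$ and $p$ drop by one on it. By integrality, (6) persists on all sets.

*Case $p(T)=0$.* Then $d(T)=q(k-1)$. By (6), Edmonds' theorem applies to the unused arcs, with the sets $R_1,\dots,R_q$ followed by $q(k-1)$ empty sets. Each of the last $q(k-1)$ resulting arc sets contains an arc leaving $T$, and this accounts for all such arcs. In the first $q$ arc sets, therefore, every arc that starts in $T$ also ends in $T$.

Add these arcs to the corresponding $F_t$, and add $T$ to $A$ and to every $R_t$. The rest of the packing certifies (6), by the "only if" part of Edmonds' theorem. The value $d(T)$ stays equal to $q(k-1)$ from now on, since it cannot rise and (6) prevents it from falling.

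In both cases each $F_t$ remains acyclic. The new arcs are acyclic and start outside the old $A$, while the old arcs end in the old $A\cup\{\rho\}$.

Repeat the following until $A=V$. If there is an unused arc from $V\setminus A$ to $A$, offer it. Otherwise, choose a seed $x\notin A$, outside $D$ if possible, and offer its arcs to $\rho$ until $x\in A$. There are enough such arcs: $x$ has at least $2q$ of them, none was used before, and the first case can occur at most $q$ times for $x$. Each offer uses an arc or enlarges $A$, so the process ends.

At the end, every $F_t$ is a forest. Let $X$ be their average. Then $X\in\mathcal B$, and (6) gives $W'\in(k-1)\mathcal B$.

No arc of $X$ leaves any of the successive values of $A$. So each component of $X$ lies in one of the increments $T\setminus A$, which proves property 1. Arcs to $\rho$ are used only by seeds, which proves property 2.

When a seed $x$ is chosen, no unused arc goes from $V\setminus A$ to $A$. The component of $x$ in $W'$ thus lies in $V\setminus A$, while all earlier seeds lie in $A$. If $x\in D$, then $V\setminus A\subseteq D$. This proves property 3. ∎

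**Lemma 3.** *Let $P\in\mathcal B$ be rational and let $K\ge4$ be an integer. Then*
$$(K-3)P+3I=X^1+\dots+X^K,\qquad X^k\in\mathcal B,$$
*where, for every node $i$, the union of its components in $X^1,\dots,X^K$ has at most $2K$ nodes.*

*Proof.* Put $W^K=(K-3)P+3I\in K\mathcal B$. For $k=K,\dots,2$ we define $X^k$ and set $W^{k-1}=W^k-X^k$. Finally we put $X^1=W^1$. The components of $W^k$ only shrink as $k$ decreases. Call a component *large* if it has more than $K$ nodes, and *small* otherwise.

On the rows of a small component, let $X^k=W^k/k$. On a large component $C$, move the weight leaving $C$ to the diagonal and apply Lemma 2. Take $D$ to be the set of nodes of $C$ that were seeds at earlier steps. Extend the resulting rows by zeros to obtain the rows of $X^k$.

We check the diagonal hypothesis by induction. By property 3, a component contains at most one seed from each earlier step, so $|D|<K$. If a node is a seed for the second time, its next component is contained in $D$ and is small. A node in a large component has therefore been a seed at most once. By property 2, its diagonal entry in $W^k$ is at least $2$. So Lemma 2 applies, and $X^k\le W^k$ holds on the diagonal as well.

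The inequalities $f_{X^k}(U)\ge1$ and $f_{W^{k-1}}(U)\ge k-1$ hold when $U$ lies in one component of $W^k$. For a general nonempty $U$, let $C$ be the last component meeting $U$ in a topological order. No arc goes from $U\cap C$ to $U\setminus C$, so $f(U)\ge f(U\cap C)$ for both matrices. Thus $X^k\in\mathcal B$ and $W^{k-1}\in(k-1)\mathcal B$.

All components of $W^1$ are small, because its diagonal entries are below $2$. When the component of a node first becomes small, its diagonal entry is at least $1$. After that, the entry is multiplied by $(k-1)/k$ at step $k$. Hence $X^1_{ii}\ge1/K$ for all $i$.

By submodularity, there is a largest set $T_i\ni i$ with $f_{X^1}(T_i)=1$. The bound on the diagonal gives $|T_i|\le K$.

While $i$ is in a large component of $W^k$, its component in $X^k$ lies in a set $T$ with $f_{W^{k-1}}(T)=k-1$. Since $W^{k-1}=X^1+\dots+X^{k-1}$ and each term contributes at least $1$, we get $f_{X^1}(T)=1$. So $T\subseteq T_i$. At all remaining steps, the component of $i$ in $X^k$ lies in the first small component that contained $i$. That component and $T_i$ have at most $2K$ nodes together. ∎

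**Lemma 4.** *Let $r$ be an integer-valued submodular function on a finite set, with $r(\emptyset)=0$. Let $y\ge0$ satisfy $y(F)\le r(F)$ for all subsets $F$. Suppose that groups of coordinates are given, with each coordinate in at most two groups. Then each coordinate can be rounded to its floor or ceiling so that the inequalities persist and each group sum changes by at most $4$.*

*Proof.* We move $y$ repeatedly and never change an integral coordinate. Suppose that $m>0$ coordinates are fractional.

The tight sets, those with $y(F)=r(F)$, are closed under union and intersection. Partition their union into classes of coordinates that belong to exactly the same tight sets. Each class is the difference of two nested tight sets, so it has an integral sum. Hence at most $m/2$ classes contain a fractional coordinate. Also, at most $2m/5$ groups contain five or more fractional coordinates.

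Fixing the sums of these classes and groups imposes fewer than $m$ linear equations. Move in a nonzero direction that respects them, until a coordinate becomes integral or a new set becomes tight. Tight sets stay tight, so the process ends at an integral point. A group sum changes only once the group has at most four fractional coordinates, and each of these then moves by less than $1$. ∎

**Upper bound.** For $H\le196$ we can take $Q=I$, so let $H>196$. Rational points are dense in $\mathcal B(G)$, and the acyclic attention matrices form a compact set. We may therefore assume that $P$ is rational. Put $K=\lceil\sqrt H/2\rceil$ and $c=\lfloor H/K\rfloor$, and apply Lemma 3.

Call an arc of $X^k$ *inner* if its ends lie in the same component of $X^k$, and *outer* otherwise. For inner arcs put $y^k_{ij}=cX^k_{ij}$. View them as edges of an undirected multigraph on $K$ disjoint copies of $V$, one for each $k$. Since $X^k\in\mathcal B$, we have $y(F)\le c\operatorname{rk}(F)$ for every edge set $F$, where $\operatorname{rk}$ is the rank function of the graphic matroid.

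Apply Lemma 4 with one group for each pair $(k,i)$ and one for each pair $(i,j)$. Then delete at most four units from each group $(k,i)$, so that its sum does not exceed its original value. Call the result $\tilde y$. By Lemma 3, each $i$ has fewer than $2K$ nonempty groups $(i,j)$. Hence
$$\sum_{j\ne i}\Big(\sum_k(y^k_{ij}-\tilde y^k_{ij})\Big)_+\le4\cdot2K+4K=12K. \tag{7}$$

Fix $k$. The integer matrix with off-diagonal entries $\tilde y^k_{ij}$ and diagonal entries $g_i=c-\sum_j\tilde y^k_{ij}$ lies in $c\mathcal B$. By Edmonds' theorem, it is a sum of $c$ forests. Node $i$ attends to itself in $g_i$ of them, and $g_i$ is at least $c$ times the outer weight of row $i$ of $X^k$.

In each of these $g_i$ forests, move weight $cX^k_{ij}/g_i$ from the diagonal to each outer arc $i\to j$. The matrices stay acyclic, since an outer arc lies on no cycle of $X^k$. Together they carry exactly $cX^k_{ij}$ on each outer arc.

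Do this for all $k$, and add $H-cK$ identity matrices. Let $\Sigma$ be the sum of these $H$ acyclic matrices. Since $\sum_kX^k_{ij}=(K-3)P_{ij}$ for $i\ne j$, inequality (7) gives
$$\sum_{j\ne i}(HP_{ij}-\Sigma_{ij})_+\le12K+H-c(K-3)\le13K+\frac{3H}K.$$
Wherever $\Sigma_{ij}>HP_{ij}$ with $i\ne j$, move the excess to the diagonals of the matrices that carry it. This preserves acyclicity. The resulting average $Q$ satisfies $Q\le P$ off the diagonal, and
$$\operatorname{dist}(P,Q)\le\frac{13K}H+\frac3K\le\frac{12.5}{\sqrt H}+\frac{13}H\le\frac{14}{\sqrt H}.$$
By Lemma 1, the same bound holds for $\operatorname{err}_H(P)$.

**Lower bound.** Let $m=\lceil3\sqrt H\rceil$, so that $3\le m\le4\sqrt H$. Take nodes $a_1,\dots,a_m,b_1,\dots,b_m,r$, with indices modulo $m$. The nonzero entries of $P$ are
$$P(a_i,a_{i+1})=P(b_j,r)=1-\frac1m,\qquad P(a_i,b_j)=\frac1{m^2},\qquad P(b_j,b_j)=\frac1m,\qquad P(r,a_1)=1.$$
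Let $G$ be the underlying graph.

The matrix $P$ lies in $\mathcal B(G)$, because it is the average of $m^2$ forests indexed by $(i,j)$. In forest $(i,j)$, node $b_j$ attends to itself and $a_i$ attends to $b_j$. The other $a$-nodes follow the cycle, the other $b$-nodes attend to $r$, and $r$ attends to $a_1$.

Let $Q$ be an average of $H$ heads at distance $\varepsilon$ from $P$. For one head $\alpha$, put
$$x=\sum_i\big(1-\alpha(a_i,a_{i+1})\big),\qquad y=\sum_j\big(1-\alpha(b_j,r)\big),$$
and let $\omega$ be its total weight on entries where $P$ is zero. Averaged over the heads, $x$ and $y$ are at most $1+m\varepsilon$, and $\omega$ is at most $(2m+1)\varepsilon$.

Let $a$ be an $a$-node with the largest $v$ in this head. By (3), its weight on its successor is at most $\alpha(a,a)\le\omega$. The other $a$-nodes therefore put total weight at most $x-1+\omega$ on the $b$-nodes.

Call $b_j$ *loose* if $\alpha(b_j,r)\le1/2$. At most $2y$ nodes are loose. We claim that $a$ puts weight at most $2\omega$ on the $b$-nodes that are not loose.

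If $v_r\ge v_a$, then (3) gives $\alpha(r,a_1)\le1/2$. So $\omega\ge1/2$ and the claim holds. Now let $v_r<v_a$. If $b_j$ is not loose, then $\alpha(b_j,r)>\alpha(b_j,b_j)$, so (3) forces $v_{b_j}<v_r<v_a$. By (3) and then (1),
$$\alpha(a,b_j)\le e^{-S_{ab_j}}\le\frac{\alpha(b_j,a)}{\alpha(b_j,r)}\le2\alpha(b_j,a).$$
Since $P(b_j,a)=0$, summing over these $j$ proves the claim.

From the set of all pairs $(a_i,b_j)$, remove for each head the pairs formed by its node $a$ and its loose nodes. Let $Y$ be what remains. At most $2H(1+m\varepsilon)$ pairs are removed, so the total $P$-weight of $Y$ satisfies
$$P(Y)\ge1-\frac{2H(1+m\varepsilon)}{m^2}\ge1-\frac29(1+m\varepsilon).$$
Each head puts weight at most $x-1+3\omega$ on $Y$. Hence $Q(Y)\le m\varepsilon+3(2m+1)\varepsilon\le8m\varepsilon$. The set $Y$ meets at most $m$ rows, so $P(Y)\le Q(Y)+m\varepsilon\le9m\varepsilon$. Combining the two bounds on $P(Y)$ gives
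$$\varepsilon\ge\frac7{83m}\ge\frac1{48\sqrt H}.\qquad∎$$

### Proof of Theorem 5

Fix $\gamma\in(0,1)$, and choose $L\ge2$ with $H\sum_{\ell\ge L}e^{-2\gamma^2\ell}<1/2$. Take $n$ target nodes, where $n$ is large. For every set $J$ of targets, add a node $i_J$ adjacent to all targets. Let $P$ be the hard selection in which $i_J$ has scope $J\cup\{i_J\}$ and each target keeps only itself.

Given $H$ heads, order the targets by decreasing $v$ in each head. Include each target in a random set $J$ independently with probability $\gamma$. By Hoeffding's inequality, some outcome has $|J|\ge\gamma n/2$ and has at most $2\gamma\ell$ elements in every prefix of length $\ell\ge L$ of every order. Fix this $J$. Let $Y$ be the union of the shorter prefixes, so that $|Y|\le HL$.

Consider row $i=i_J$ of one head. The factor $e^{\phi(u_i+v_j)}$ is nonincreasing along the order, so it is a nonnegative combination of indicators of prefixes. The factor $1-\beta T_{ij}$ lies in $[0,1]$. It is at least $1/2$ for all but at most one $j$, since the $T_{ij}$ sum to $1$.

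Weighted by this second factor, a prefix of length $\ell\ge L$ has mass at least $(\ell-1)/2\ge\ell/4$, of which at most $2\gamma\ell$ lies in $J$. Shorter prefixes lie in $Y$. Every head, and hence their average, therefore puts weight at most $8\gamma$ on $J\setminus Y$.

The matrix $P$ puts weight at least $1-(HL+1)/(\gamma n/2)$ on that set. Taking $\gamma$ small and then $n$ large makes the difference at least $1-\delta$. ∎
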